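\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The optimal penalty for the Bierens maximum statistic with many irrelevant instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Lee, Seo and Song test conditional moment restrictions with an $\ell_1$-penalized Bierens maximum statistic and leave open which penalty is best. We answer this question in their Gaussian limit experiment, with homoskedastic residuals and $p\to\infty$ bounded i.i.d.\ instruments. An unknown set of $s$ instruments, with $s\log s=o(\log p)$, enters the alternative in an arbitrary nonlinear way. One closed-form penalty attains a sharp detection boundary against all such alternatives. Below the boundary, every penalty has power asymptotically at most its size, on average over the identity of the relevant instruments. The boundary equals that of the best of all tests for linear and exponential alternatives, and we give a formula for the gap in all other cases. With about $\sqrt p$ relevant instruments, the $\ell_1$ penalty can require $\sqrt p$ times as many observations as ours, up to logarithms, for every value of its tuning parameter. For i.i.d.\ data, bounded $s$ and $\log^7(pn)=o(n)$, a bootstrap version of the test is valid under heteroskedasticity and correlated instruments, and it attains the boundary in the design above.

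\medskip
\noindent\textbf{Keywords}: conditional moment restrictions, irrelevant instruments, optimal penalty, detection boundary, multiplier bootstrap.
\end{abstract}

\section{Introduction}

Consider a model in which
\begin{equation}\label{model}
\E[g(X_i,\theta_0)\mid W_i]=0\quad a.s.,
\end{equation}
where $W_i\in\R^p$ and the researcher does not know which components of $W_i$ matter. Bierens (1990) tests such a restriction by maximizing over $\gamma$ the $t$-statistic of the residual weighted by $\exp(W_i'\gamma)$. Chen, Lee, Seo and Song (2020, hereafter CLSS) observe that irrelevant instruments erode the power of this test. They subtract $\lambda\|\gamma\|_1$ from the $t$-statistic and choose $\lambda$ to maximize worst-case power in a Gaussian limit experiment. They describe the $\ell_1$ norm as an ad hoc choice and pose the choice of an optimal penalty as an open problem.

We solve this problem in a benchmark design in which irrelevant instruments are the main difficulty. In the limit experiment, we let $p\to\infty$ and take the residuals to be homoskedastic and the instruments to be bounded and i.i.d. The alternative is an arbitrary function $f$ of $s$ instruments whose labels are unknown, with $s\log s=o(\log p)$.

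The optimal penalty is, to first order, $\sqrt{2\log p}\,H(\gamma)$. The function $H$ is computed by sorting the coordinates of $\gamma$ and taking a least concave majorant. It defines an index $\rho(f)$, the largest ratio of the noncentrality at $\gamma$ to $H(\gamma)$. Our main result has two halves:
\begin{enumerate}
\item If $\rho(f)\ge(1+\varepsilon)\sqrt{2\log p}$, the test with this penalty is consistent (Theorem~\ref{thm:upper}).
\item If $\rho(f)\le(1-\varepsilon)\sqrt{2\log p}$, then for \emph{every} penalty the power, averaged over the labels, is asymptotically at most the size (Theorem~\ref{thm:lower}).
\end{enumerate}
The competing penalty may be nonconvex, discontinuous, asymmetric and tailored to the functional form of $f$. One penalty therefore solves the max-min problem of CLSS, to first order, for all classes of such alternatives that are closed under relabeling.

The second half is not an information bound. It covers alternatives that other tests detect with probability tending to one, and Theorem~\ref{thm:all} identifies them. Its proof uses the product form of the exponential weights and a dimension-free stability property of convex acceptance regions (Lemma~\ref{lem:convex}).

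We also locate the $\ell_1$ penalty in this theory. It is the small-$\gamma$ approximation to the optimal penalty for uncentered weights (Theorem~\ref{thm:unc}). When $s$ is a power of $p$, it can lose a polynomial factor in sample size whatever $\lambda$ is used (Theorem~\ref{thm:l1}).

\paragraph{Closely related literature}
The theory of CLSS keeps $p$ fixed and optimizes within the $\ell_1$ family. Lin and Song (2026) carry that penalty over to conditional quantile restrictions. Antoine and Lavergne (2023) use an integrated statistic. Belloni et al.\ (2012) and Kock and Preinerstorfer (2024) study maxima and other norms of a growing vector of moments. Sharp boundaries are known for sparse linear and additive alternatives (Donoho and Jin, 2004; Ingster, Tsybakov and Verzelen, 2010; Gayraud and Ingster, 2012). Addario-Berry et al.\ (2010) and Wei, Wainwright and Guntuboyina (2019) compare particular maximum tests with optimal tests. We know of no earlier sharp bound that holds for all penalties against alternatives outside the family of weights.

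We borrow several ideas. Additive corrections that depend on complexity are used by D\"umbgen and Spokoiny (2001). The concave majorant formula is the ground-state formula of the generalized random energy model (Derrida, 1985; Bovier and Kurkova, 2004; Bolthausen and Kistler, 2006). Thresholds set by a densest subset appear in planted subgraph problems (Lee et al., 2025). Lemma~\ref{lem:tv} is a truncated second moment argument in the style of Butucea and Ingster (2013). Bounding a surface integral by counting crossings of lines is familiar from Ball (1993) and Kane (2011).

Section~\ref{sec:stat} defines the statistic and the penalty, and Section~\ref{sec:power} establishes optimality. Section~\ref{sec:l1} treats uncentered weights and the $\ell_1$ penalty. Section~\ref{sec:boot} gives the bootstrap test, and Section~\ref{sec:concl} concludes. Proofs are collected in Section~\ref{sec:proofs}.

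\section{Test Statistic}\label{sec:stat}

Let $U=g(X,\bar\theta)$ be the residual at the hypothesized value. Except when discussing the sample, we write $W=(W_1,\dots,W_p)$ for the instruments of one observation.

\begin{assumption}\label{a1}
(i) $W_1,\dots,W_p$ are i.i.d., with a bounded nondegenerate law that does not depend on $p$. (ii) $\Var(U\mid W)=1$. (iii) $\Gamma=[-a,a]^p\setminus\{0\}$ for a fixed $a>0$.
\end{assumption}

Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(W)$. For $B\subset\{1,\dots,p\}$, let $P_B$ be conditional expectation given $(W_j)_{j\in B}$. Put $L=\sqrt{2\log p}$.

Under the local alternative $\E[U\mid W]=n^{-1/2}f(W)$, the sums $n^{-1/2}\sum_iU_i\phi(W_i)$ have the limit
\begin{equation}\label{exp}
Z(\phi)=G(\phi)+\ip{f}{\phi},\qquad \phi\in L^2(W),
\end{equation}
where $G$ is centered Gaussian with covariance $\ip{\cdot}{\cdot}$. We write $\Pr_f$ for the law of $Z$. The null hypothesis is $f=0$. As in the main application of CLSS, the model has an unknown intercept, so we take $\E f=0$ and center the weights:
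\[
e_\gamma=\frac{\exp(W'\gamma)}{\|\exp(W'\gamma)\|},\qquad \mu_\gamma=\E e_\gamma,\qquad \psi_\gamma=\frac{e_\gamma-\mu_\gamma}{\sqrt{1-\mu_\gamma^2}}.
\]
A \emph{penalty} is any function $\pi:\Gamma\to(-\infty,\infty]$. The associated test rejects for large values of
\[
T(\pi)=\sup_{\gamma\in\Gamma}\big[\,|Z(\psi_\gamma)|-\pi(\gamma)\big].
\]
We use a version of $G$ that is continuous on the set of weights, which exists by \eqref{cover} below. The supremum is then a supremum over a fixed countable subset of $\Gamma$.

\subsection{The Penalty}

For $x\in[-a,a]$, let
\[
q(x)=1-\frac{(\E e^{xW_1})^2}{\E e^{2xW_1}}.
\]
This is the share of the second moment of $e^{xW_1}$ that comes from its variance.

\begin{definition}\label{def}
Let $\gamma$ have $k=\|\gamma\|_0\ge1$ nonzero coordinates, and sort their values of $q(\gamma_j)$ as $q_1\ge\dots\ge q_k$. Put $m_i=\prod_{l>i}(1-q_l)$ for $i=0,\dots,k$. Let $\hat m$ be the least concave majorant of $i\mapsto m_i$. Define
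\[
h(\gamma)=\sum_{i=1}^k\sqrt{\hat m_i-\hat m_{i-1}},\qquad H(\gamma)=\frac{h(\gamma)}{\sqrt{1-m_0}}.
\]
\end{definition}

Note that $m_0=\mu_\gamma^2$ and $1\le H(\gamma)\le\sqrt k$. If the nonzero coordinates are equal, then $m$ is convex and $H(\gamma)=\sqrt k$. One may read $H^2$ as the effective number of instruments used by $\gamma$. The next lemma explains where the formula comes from. Let
\[
\mathcal E=\{x\in L^2(W):\ \|P_Bx\|^2\le|B|\ \text{ for all }B\subset\{1,\dots,p\}\}.
\]
The case $B=\emptyset$ says that elements of $\mathcal E$ have mean zero.

\begin{lem}\label{lem:dual}
Under Assumption~\ref{a1}, $h(\gamma)=\max_{x\in\mathcal E}\ip{x}{e_\gamma}$ and $H(\gamma)=\max_{x\in\mathcal E}\ip{x}{\psi_\gamma}$. The maximum is attained by a function of the instruments in the support of $\gamma$.
\end{lem}

Theorem~\ref{thm:all} shows that, among functions of few instruments, $L\mathcal E$ is to first order the set of alternatives that no test detects. Thus $LH(\gamma)$ is the largest noncentrality at $\gamma$ that an undetectable alternative can produce.

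For a constant $A$, the proposed penalty is
\begin{equation}\label{pen}
\pi^*(\gamma)=\lambda_p(\|\gamma\|_0)\,H(\gamma),\qquad \lambda_p(k)=L+A\sqrt{\log(ek)}.
\end{equation}
It is finite on all of $\Gamma$ and does not depend on $s$ or $f$.

\section{Consistency, Local Power and Optimality}\label{sec:power}

Define the index
\[
\rho(f)=\sup_{\gamma\in\Gamma}\frac{|\ip{f}{\psi_\gamma}|}{H(\gamma)}=\sup_{\gamma\in\Gamma}\frac{|\ip{f}{e_\gamma}|}{h(\gamma)}.
\]
It does not change when the instruments are relabeled. Only $\gamma$ supported on the instruments that enter $f$ need be considered; see \eqref{factor}. All limits below are taken as $p\to\infty$, and $s$ and $f$ may vary with $p$.

\subsection{Consistency}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{a1} hold, and let $A$ be a large enough constant, depending only on $a$ and the law of $W_1$. Then $\Pr_0\{T(\pi^*)>0\}\to0$. Moreover, if $\varepsilon>0$ is fixed and $\log s=o(\log p)$, then
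\[
\Pr\nolimits_f\{T(\pi^*)>0\}\to1
\]
uniformly over centered functions $f$ of at most $s$ instruments with $\rho(f)\ge(1+\varepsilon)L$.
\end{thm}

The exact critical value at a fixed level $\alpha$ is therefore eventually nonpositive, so the level-$\alpha$ test is consistent against the same alternatives.

\subsection{Optimality among All Penalties}

Let $f$ be a function of $W_1,\dots,W_s$. For an ordered $s$-tuple $S$ of distinct labels, write $f_S=f(W_S)$. Let $\E_S$ denote the average over all such tuples.

\begin{thm}\label{thm:lower}
Let Assumption~\ref{a1} hold and fix $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $\varepsilon$, $a$ and the law of $W_1$, with the following property. For all $p\ge2$, $s\le p$ and centered $f$ with $\rho(f)\le(1-\varepsilon)L$, every penalty $\pi$ and every critical value $c$ satisfy
\[
\E_S\Pr\nolimits_{f_S}\{T(\pi)>c\}\ \le\ \Pr\nolimits_0\{T(\pi)>c\}+e^{Cs\log(es)}\,p^{-\varepsilon^2/96}.
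\]
The last term tends to zero if $s\log s=o(\log p)$.
\end{thm}

The remainder does not depend on $\pi$. By conditioning, the bound also holds for random penalties that are independent of $G$ and $S$.

Theorems~\ref{thm:upper} and~\ref{thm:lower} settle the max-min problem. Let $\mathcal F_p$ be any class of centered functions of at most $s$ instruments that is closed under relabeling, with $s\log s=o(\log p)$. Suppose that $\inf_{f\in\mathcal F_p}\rho(f)/L\to\tau$. For tests of level $\alpha$,
\[
\sup_\pi\ \inf_{f\in\mathcal F_p}\ \text{power}(\pi,f)\ \longrightarrow\ 1\quad\text{if }\tau>1,
\]
and $\pi^*$ attains this limit. If $\tau<1$, the upper limit is at most $\alpha$.

The proof of Theorem~\ref{thm:lower} has two steps. First, whenever $f_S$ pushes the data out of the acceptance region, so does some member of a short list of undetectable alternatives. That member depends on the noise, so its undetectability does not finish the proof. The second step shows that an undetectable shift leaves the decision unchanged for almost all realizations of the noise. This fails for general acceptance regions but holds for convex ones.

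\begin{lem}\label{lem:convex}
Let $Y$ and $X$ be independent random vectors in $\R^N$, and let $\eta\in(0,1]$. Suppose that the laws of $Y+zX$ and $Y$ are within $\Delta$ in total variation for all $|z|\le1+2\eta$. Then, for every open convex polyhedron $K$ and every integer $M\ge2$,
\[
\Pr\{Y\in K,\ Y+X\notin K\}\le M\Delta+\frac{6}{\eta\sqrt M}.
\]
\end{lem}

\subsection{Comparison with All Tests}

Let $\bar\rho(f)=\max_{B\ne\emptyset}\|P_Bf\|/\sqrt{|B|}$.

\begin{thm}\label{thm:all}
Let Assumption~\ref{a1} hold, fix $\varepsilon\in(0,1)$, and let $f$ be a centered function of $s$ instruments with $\log s=o(\log p)$.
\begin{enumerate}
\item[(i)] If $\bar\rho(f)\le(1-\varepsilon)L$, every level-$\alpha$ test based on $Z$ has power at most $\alpha+o(1)$ on average over $S$. If $\bar\rho(f)\ge(1+\varepsilon)L$, there is a test, depending on $f$ but not on $S$, whose two error probabilities tend to zero.
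\item[(ii)] Always $\rho(f)\le\bar\rho(f)$. Equality holds if $f$ is linear in $W$ or proportional to $\psi_\gamma$ for some $\gamma\in\Gamma$.
\end{enumerate}
\end{thm}

Since $f$ grows like $\sqrt n$, the ratio $\rho(f)^2/\bar\rho(f)^2$ is the efficiency, in terms of sample size, of the best penalized Bierens test relative to the best test. It can be small. Let the instruments be uniform on $\{-1,1\}$ and let $f$ be proportional to $W_1\cdots W_s$. Then $q<1/2$, $|\ip{W_1\cdots W_s}{e_\gamma}|\le\prod_{j\le s}\sqrt{q(\gamma_j)}$ and $h(\gamma)\ge\sqrt{q(\gamma_1)}$. The efficiency is thus at most $s2^{1-s}$. By Theorem~\ref{thm:lower}, this loss is due to the exponential weights, and no penalty can repair it.

\section{Uncentered Weights and the $\ell_1$ Penalty}\label{sec:l1}

The baseline statistic of CLSS does not center the weights. Its limit is
\[
T^\circ(\pi)=\sup_{\gamma\in[-a,a]^p}\big[\,|Z(e_\gamma)|-\pi(\gamma)\big].
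\]
Let $\pi^\circ(\gamma)=\lambda_p(\|\gamma\|_0)h(\gamma)$ with $\pi^\circ(0)=0$, and let $\sigma^2=\Var(W_1)$.

\begin{thm}\label{thm:unc}
Let Assumption~\ref{a1} hold, with $A$ as in Theorem~\ref{thm:upper}.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:lower} holds with $T^\circ$ in place of $T$.
\item[(ii)] Under the null, $T^\circ(\pi^\circ)=|G(1)|$ with probability tending to one. If $f=\tau Lf_0$ for a fixed centered function $f_0$ of finitely many instruments, and $\tau\rho(f_0)>1$, then $T^\circ(\pi^\circ)\to\infty$ in probability.
\item[(iii)] As $\|\gamma\|_2\to0$, uniformly in $p$, we have $h(\gamma)\sim\sigma\|\gamma\|_1$ and $H(\gamma)\sim\|\gamma\|_1/\|\gamma\|_2$.
\end{enumerate}
\end{thm}

For uncentered weights, then, the $\ell_1$ norm has the right shape near the origin. For centered weights it does not. Letting $\gamma\to0$ along rays shows that, under the null, $T(\lambda\|\cdot\|_1)^2$ is at least a $\chi^2_p$ variable for every $\lambda$.

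Away from the origin, the $\ell_1$ norm charges a multiple of $s$ for a weight whose optimal charge is a multiple of $\sqrt s$. The next result shows that retuning $\lambda$ does not correct this.

\begin{thm}\label{thm:l1}
Let Assumption~\ref{a1} hold. There are constants $C_0$ and $C$, depending only on $a$ and the law of $W_1$, for which the following is true. Let $(\log p)^{C_0}\le s\le\sqrt p$. Let $\gamma^*$ have $s$ coordinates equal to $a$ and the others zero, and let $f=r\psi_{\gamma^*}$ with $r\ge0$.
\begin{enumerate}
\item[(i)] If $r\ge C\sqrt{s\log p}$, the test that rejects when $T(\pi^*)>0$ is consistent.
\item[(ii)] If $r\le s/(\log p)^{C_0}$, then for every sequence $\lambda\ge0$ the level-$\alpha$ tests based on $T(\lambda\|\cdot\|_1)$ and $T^\circ(\lambda\|\cdot\|_1)$ have power at most $\alpha+o(1)$.
\end{enumerate}
\end{thm}

The ratio of the required sample sizes is therefore at least $s$ divided by a power of $\log p$.

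\section{Implementation and Bootstrap Validity}\label{sec:boot}

We now return to a sample $(U_i,W_i)_{i\le n}$. Fix an integer $\bar s$. Let $\Gamma_n$ consist of the nonzero $\gamma$ with at most $\bar s$ nonzero coordinates, each in $\{aj/n:|j|\le n\}$. The test has four steps.
\begin{enumerate}
\item For $\gamma\in\Gamma_n$, let $R_i(\gamma)$ be the product of the demeaned $U_i$ and the demeaned $\exp(W_i'\gamma)$.
\item Compute $\widehat H(\gamma)$ by Definition~\ref{def}, replacing $q(\gamma_j)$ by its sample analog for instrument $j$.
\item Compute
\[
T_n=\max_{\gamma\in\Gamma_n}\bigg[\frac{|\sum_iR_i(\gamma)|}{\{\sum_iR_i(\gamma)^2\}^{1/2}}-\sqrt{2\log p}\,\widehat H(\gamma)\bigg].
\]
\item Define $T_n^*$ in the same way, with $\sum_i\eta_i^*R_i(\gamma)$ in the numerator and independent $N(0,1)$ multipliers $\eta_i^*$. Reject if $T_n$ exceeds the conditional $(1-\alpha)$-quantile of $T_n^*$.
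\end{enumerate}
No penalty level has to be calibrated, and the constant $A$ is not needed.

\begin{assumption}\label{a2}
The observations are i.i.d., $p\to\infty$ and $\log^7(pn)=o(n)$. The instruments are uniformly bounded, and $U-\E U$ has bounded sub-Gaussian norm. For a constant $c>0$, $\Var(U\mid W)\ge c$, and $\Var(W'\gamma)\ge c\|\gamma\|_2^2$ whenever $\|\gamma\|_0\le\bar s$.
\end{assumption}

\begin{thm}\label{thm:boot}
Let Assumption~\ref{a2} hold.
\begin{enumerate}
\item[(i)] If $\E[U\mid W]$ is constant, the rejection probability tends to $\alpha$.
\item[(ii)] Suppose also that Assumption~\ref{a1} holds and that $\E[U\mid W]$ equals a constant plus $\tau Ln^{-1/2}f_0(W_S)$. Here $f_0$ is a fixed, bounded, centered function of $s\le\bar s$ instruments. If $\tau\rho(f_0)>1$, the rejection probability tends to one.
\end{enumerate}
\end{thm}

\section{Conclusions}\label{sec:concl}

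With many independent instruments and few relevant ones, a single penalty gives the Bierens maximum test the best detection boundary against every alternative. That penalty is the support function of the set of undetectable alternatives, evaluated at the exponential weights.

The results have the following limits. The optimality statements concern first-order boundaries in the Gaussian experiment under Assumption~\ref{a1}. They do not describe power on the boundary or at small $p$. They also treat the labels of the relevant instruments as unknown, so they do not restrict a procedure that learns the labels from other data, such as a strong first-stage regression. The optimal penalty for correlated instruments, and the sharp boundary when $s\log s$ is of order $\log p$ or larger, remain open.

\section{Proofs}\label{sec:proofs}

Constants $c$ and $C$ may change from line to line. Under Assumption~\ref{a1} they depend only on $a$ and the law of $W_1$, unless stated otherwise. We use Dudley's entropy bound, Sudakov's minoration, Gaussian concentration, and the Sudakov--Fernique inequality for processes with a common mean function; see Adler and Taylor (2007).

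We also use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). If $Y$ is a centered Gaussian vector in $\R^N$, $N\ge2$, with unit variances, and $b\in\R^N$, then $\max_j(|Y_j|-b_j)$ falls in any interval of length $t$ with probability at most $Ct\sqrt{\log N}$.

\paragraph{An orthogonal expansion.}
For one instrument, let $e(x)=e^{xW_1}/\|e^{xW_1}\|$. Let $v(x)$ be the centered and normalized version of $(e^{xW_1}-1)/x$, which is read as $W_1$ at $x=0$. Both maps are Lipschitz from $[-a,a]$ to $L^2$, and
\[
e(x)=\sqrt{1-q(x)}+\operatorname{sgn}(x)\sqrt{q(x)}\,v(x).
\]
Let $J=(j_1,\dots,j_k)$ be a tuple of distinct labels and let $\gamma$ be supported on $J$. Define
\[
u_i=v(\gamma_{j_i})(W_{j_i})\prod_{l<i}e(\gamma_{j_l})(W_{j_l}),\qquad
\Delta_i=q(\gamma_{j_i})\prod_{l>i}\{1-q(\gamma_{j_l})\}.
\]
The $u_i$ are centered and orthonormal, and $u_i$ depends only on the first $i$ instruments in $J$. Telescoping gives
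\begin{equation}\label{expand}
e_\gamma-\mu_\gamma=\sum_{i=1}^k\operatorname{sgn}(\gamma_{j_i})\sqrt{\Delta_i}\,u_i.
\end{equation}
If $J$ lists the support in the order of Definition~\ref{def}, then $\Delta_i=m_i-m_{i-1}$.

Let $\mathcal U_J$ be the set of all $\sum_i\theta_iu_i$ with $\|\theta\|_2=1$ and $\gamma\in[-a,a]^J$. It contains $\psi_\gamma$ for every $\gamma\in\Gamma$ supported on $J$. Each $u_i$ is $Ck$-Lipschitz in $\gamma$ for the supremum norm. Discretizing $\theta$ and $\gamma$ and applying Dudley's bound, we obtain for $t\le1$
\begin{equation}\label{cover}
N(\mathcal U_J,t)\le(Ck^2/t)^{2k},\qquad \E\sup_{\phi\in\mathcal U_J}G(\phi)\le C\sqrt{k\log(ek)},
\end{equation}
where $N(\cdot,t)$ is the covering number at radius $t$.

Finally, split $\gamma$ into its part $\gamma_S$ on $S$ and the remainder $\gamma'$. For any function $\phi$ of $W_S$, independence gives
\begin{equation}\label{factor}
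\ip{\phi}{e_\gamma}=\mu_{\gamma'}\ip{\phi}{e_{\gamma_S}},\qquad\mu_{\gamma'}>0.
\end{equation}
With Lemma~\ref{lem:dual}, this implies $h(\gamma)\ge\mu_{\gamma'}h(\gamma_S)$. Hence, if $f$ depends on $W_S$ only, the supremum defining $\rho(f)$ can be restricted to $\gamma$ supported on $S$.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Define
\[
\chi(\Delta)=\max\Big\{\sum_i\sqrt{\Delta_i}\,y_i:\ \sum_{i\le l}y_i^2\le l\ \text{ for }l=1,\dots,k\Big\}.
\]
If $x\in\mathcal E$, the numbers $\pm\ip{x}{u_i}$ satisfy these constraints by Bessel's inequality. By \eqref{expand}, $\ip{x}{e_\gamma}\le\chi(\Delta)$ for every ordering of the support.

Now use the sorted order. Let $0=k_0<\dots<k_b=k$ be the points at which $\hat m=m$, and let $w_i=(\hat m_i-\hat m_{i-1})^{1/2}$. The $w_i$ are positive, nonincreasing and constant on each block $(k_{l-1},k_l]$. On each block, $\sum\Delta_i=\sum w_i^2$. For feasible $y$,
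\[
\sum_i\sqrt{\Delta_i}\,y_i\le\frac12\sum_i\frac{\Delta_i}{w_i}+\frac12\sum_iw_iy_i^2\le\sum_iw_i=h(\gamma),
\]
where summation by parts bounds the second sum. So $\chi(\Delta)\le h(\gamma)$.

To attain the bound, let $B_l=\{j_1,\dots,j_{k_l}\}$ and set
\[
x=\sum_{l=1}^b w_{k_l}^{-1}(P_{B_l}-P_{B_{l-1}})e_\gamma.
\]
Then $\ip{x}{e_\gamma}=\sum_l(m_{k_l}-m_{k_{l-1}})/w_{k_l}=h(\gamma)$. Write $m(B)=\|P_Be_\gamma\|^2=\prod_{j\notin B}\{1-q(\gamma_j)\}$. Since $P_BP_{B'}=P_{B\cap B'}$,
\[
\|P_Bx\|^2=\sum_lw_{k_l}^{-2}\{m(B\cap B_l)-m(B\cap B_{l-1})\}.
\]
Let $D=B\cap(B_l\setminus B_{l-1})$ and $d=|D|$. For $F$ disjoint from $D$, the increment $m(F\cup D)-m(F)$ is $m(F)$ times a nonnegative factor that does not depend on $F$. It is therefore nondecreasing in $F$, and
\begin{align*}
m(B\cap B_l)-m(B\cap B_{l-1})&\le m(B_{l-1}\cup D)-m(B_{l-1})\\
&\le m_{k_{l-1}+d}-m_{k_{l-1}}\le d\,w_{k_l}^2.
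\end{align*}
The second inequality uses the sorting and the third uses $m\le\hat m$. Summing over $l$ gives $\|P_Bx\|^2\le|B|$, so $x\in\mathcal E$. The formula for $H$ follows because elements of $\mathcal E$ are centered.
\end{proof}

This proof uses only the product form of $e_\gamma$. It shows that, for any numbers $q_j\in(0,1)$,
\begin{equation}\label{minorder}
h=\min_{\text{orderings}}\chi(\Delta),\quad\text{and the sorted order attains the minimum.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $A\ge C+1$, with $C$ from the second bound in \eqref{cover}. Let $\Omega$ be the event that $\sup_{\mathcal U_J}G\le\sqrt k\,\lambda_p(k)$ for all $k$ and all $k$-tuples $J$. By Gaussian concentration,
\[
\Pr(\Omega^c)\le\sum_{k\ge1}p^ke^{-k(L+1)^2/2}\le\sum_{k\ge1}e^{-kL}\to0.
\]
Let $\gamma$ have $k$ nonzero coordinates, listed in sorted order. On $\Omega$, for each $l\le k$,
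\[
\sum_{i\le l}G(u_i)^2\le l\lambda_p(l)^2\le l\lambda_p(k)^2.
\]
By \eqref{expand} and \eqref{minorder}, it follows that on $\Omega$
\begin{equation}\label{noise}
|G(e_\gamma-\mu_\gamma)|\le\lambda_p(\|\gamma\|_0)\,h(\gamma)\quad\text{for all }\gamma\in\Gamma.
\end{equation}
Dividing by $\sqrt{1-m_0}$ gives $T(\pi^*)\le0$ under the null.

Under the alternative, choose $\gamma$ with $\|\gamma\|_0\le s$ and $|\ip{f}{\psi_\gamma}|\ge(1+\varepsilon/2)LH(\gamma)$. For large $p$ we have $\lambda_p(s)\le(1+\varepsilon/4)L$. Since $H\ge1$, $T(\pi^*)\ge\varepsilon L/4-|G(\psi_\gamma)|$, and $G(\psi_\gamma)$ is standard normal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $X_1,\dots,X_M$ be independent copies of $X$, independent of $Y$. Condition on $Y$ and the $X_i$, and consider the open convex polyhedron
\[
\mathcal C=\Big\{z\in\R^M:Y+\sum_iz_iX_i\in K\Big\}.
\]
Let $\nu$ be the outer unit normal and $d\mathcal H$ the surface measure on $\partial\mathcal C$.

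Let $w$ be uniform on $[-1-\eta,1+\eta]^M$, and let $\xi$ be an independent vector of uniform random signs. For $|t|\le\eta$, the vector $z=w+t\xi$ has i.i.d.\ coordinates. Denote its density by $D_t$. Each marginal density equals $1/(2+2\eta)$ on $[-1,1]$. Given $z$, the signs are independent, and those with $i\in I(z)=\{i:|z_i|\le1\}$ are uniform.

Almost every line $t\mapsto w+t\xi$ meets $\partial\mathcal C$ at most twice. The area formula for the map $(z,t)\mapsto z-t\xi$, whose Jacobian is $|\nu'\xi|$, gives
\[
2\ge\int_{-\eta}^{\eta}\int_{\partial\mathcal C}\E\big[\,|\nu'\xi|\ \big|\ w+t\xi=z\big]\,D_t(z)\,d\mathcal H\,dt.
\]
By Jensen's inequality and Khintchine's inequality with constant $2^{-1/2}$ (Szarek, 1976), the conditional expectation is at least
\[
\Big(\frac12\sum_{i\in I(z)}\nu_i^2\Big)^{1/2}\ge\frac1{\sqrt{2M}}\sum_{i\in I(z)}|\nu_i|.
\]
Let $A_i$ be the event that $z$ lies in $\mathcal C$ when $z_i$ is replaced by $0$, but not when $z_i$ is replaced by $1$. On $A_i$, the segment between these two points meets $\partial\mathcal C$. Projecting along coordinate $i$, and writing $\Pr_t$ for probability under $D_t$,
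\[
\Pr\nolimits_t(A_i)\le(2+2\eta)\int_{\partial\mathcal C}|\nu_i|\,1\{|z_i|\le1\}\,D_t(z)\,d\mathcal H.
\]
Combining the three displays,
\begin{equation}\label{flux}
\frac1{2\eta M}\int_{-\eta}^\eta\sum_{i=1}^M\Pr\nolimits_t(A_i)\,dt\le\frac{2\sqrt2(1+\eta)}{\eta\sqrt M}\le\frac6{\eta\sqrt M}.
\end{equation}

Now remove the conditioning. We have $A_i=\{Y'\in K,\ Y'+X_i\notin K\}$, where $Y'=Y+\sum_{l\ne i}z_lX_l$ is independent of $X_i$ and $|z_l|\le1+2\eta$. Adding an independent vector does not increase total variation distance. Removing the terms $z_lX_l$ one at a time therefore shows that the law of $Y'$ is within $M\Delta$ of that of $Y$. So the unconditional probability of each $A_i$ is at least $\Pr\{Y\in K,\,Y+X\notin K\}-M\Delta$. Taking expectations in \eqref{flux} completes the proof.
\end{proof}

\begin{lem}\label{lem:tv}
Let $x\in\mathcal E$ be a function of $W_1,\dots,W_s$, let $\delta\in(0,1)$ and put $b=(1-\delta)L$. Then
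\[
\TV\big(\E_S\Pr\nolimits_{bx_S},\ \Pr\nolimits_0\big)\le3s\,p^{-\delta^2/2}.
\]
\end{lem}

\begin{proof}
We may assume that $t=s^2p^{-\delta^2}\le1$. Write $\ell(y)=\exp\{bZ(y)-b^2\|y\|^2/2\}$, so that $\ell(x_S)$ is the likelihood ratio of $\Pr_{bx_S}$. Let $E_S$ be the event that
\[
\ell(P_Bx_S)\le p^{(1-\delta^2)|B|}\quad\text{for all }B\subset S.
\]
Under $\Pr_{bx_S}$, $\log\ell(P_Bx_S)$ is normal with mean $b^2\|P_Bx_S\|^2/2$ and variance $b^2\|P_Bx_S\|^2$. We have $\|P_Bx_S\|^2\le|B|$ and $(1-\delta^2)\log p=b^2/2+b\delta L$. So the inequality for a nonempty $B$ fails with probability at most $p^{-\delta^2|B|}$, and
\[
\Pr\nolimits_{bx_S}(E_S^c)\le(1+p^{-\delta^2})^s-1\le2t.
\]

For two tuples $S$ and $S'$, put $B=S\cap S'$. The function $x_S-P_Bx_S$ is orthogonal to every function of $W_{S'}$, and $\ell(x_S)=\ell(P_Bx_S)\,\ell(x_S-P_Bx_S)$. Hence
\[
\E_0\big[\ell(x_S)1_{E_S}\,\ell(x_{S'})\big]\le p^{(1-\delta^2)|B|}\,\E_0\big[\ell(x_S-P_Bx_S)\,\ell(x_{S'})\big]=p^{(1-\delta^2)|B|}.
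\]
For independent uniform tuples, $\Pr\{|B|=j\}\le\binom sj(s/p)^j$. The truncated likelihood ratio $\tilde\ell=\E_S[\ell(x_S)1_{E_S}]$ thus satisfies
\[
\E_0\tilde\ell\ge1-2t,\qquad \E_0\tilde\ell^2\le(1+sp^{-\delta^2})^s\le1+2t.
\]
The total variation distance is at most $\E_0(1-\tilde\ell)_+\le\sqrt{6t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\delta=\varepsilon/4$ and $b=(1-3\delta)L$. Constants may depend on $\varepsilon$.

\emph{Step 1: a finite list of undetectable alternatives.}
Let $\mathcal E_s$ be the set of functions in $\mathcal E$ that depend on $W_1,\dots,W_s$ only. Its elements have norm at most $\sqrt s$. Take a net of radius $t=\delta/(2\sqrt s)$ inside the set of $\psi_\gamma$ with $\gamma$ supported on $\{1,\dots,s\}$. For each point of the net, take a maximizer in $\mathcal E_s$ from Lemma~\ref{lem:dual}. Let $\mathcal X$ consist of these maximizers and their negatives. By \eqref{cover}, $|\mathcal X|\le e^{Cs\log(es)}$.

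Let $\psi_{\tilde\gamma}$ be a net point within $t$ of $\psi_\gamma$, with maximizer $x$. By Lemma~\ref{lem:dual} and $H\ge1$,
\[
\ip{x}{\psi_\gamma}\ge H(\tilde\gamma)-t\sqrt s\ge H(\gamma)-2t\sqrt s\ge(1-\delta)H(\gamma).
\]
Since $\rho(f)\le(1-4\delta)L$ and $1-4\delta\le(1-3\delta)(1-\delta)$, we get $|\ip{f}{e_\gamma}|\le b\max_{x\in\mathcal X}\ip{x}{e_\gamma}$ for every $\gamma$ supported on $\{1,\dots,s\}$. By \eqref{factor}, for all tuples $S$ and \emph{all} $\gamma\in[-a,a]^p$,
\begin{equation}\label{dom}
|\ip{f_S}{e_\gamma}|\le b\max_{x\in\mathcal X}\ip{x_S}{e_\gamma}.
\end{equation}
The same holds with $\psi_\gamma$ in place of $e_\gamma$, because $f$ and the $x$ are centered.

\emph{Step 2: reduction to a polyhedron.}
The rejection region is a countable union of events $\{|Z(\psi_\gamma)|>c+\pi(\gamma)\}$. Our bound will not depend on the number of events, so by monotone convergence we may keep finitely many, indexed by $\gamma^1,\dots,\gamma^N$. Put
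\[
Y=(G(\psi_{\gamma^j}))_{j\le N},\qquad d(\phi)=(\ip{\phi}{\psi_{\gamma^j}})_{j\le N}.
\]
Let $K=\{y:|y_j|<c+\pi(\gamma^j)\text{ for all }j\}$. Up to a null event, the test accepts under $f_S$ exactly when $Y+d(f_S)\in K$. By \eqref{dom} and the symmetry of $\mathcal X$, if $Y+d(f_S)\notin K$ then $Y+b\,d(x_S)\notin K$ for some $x\in\mathcal X$. With $S$ uniform and independent of $Y$,
\begin{equation}\label{union}
\Pr\{Y+d(f_S)\notin K\}\le\Pr\{Y\notin K\}+\sum_{x\in\mathcal X}\Pr\{Y\in K,\ Y+b\,d(x_S)\notin K\}.
\end{equation}

\emph{Step 3: stability.}
Fix $x\in\mathcal X$ and apply Lemma~\ref{lem:convex} with $X=b\,d(x_S)$ and $\eta=\delta$. If $|z|\le1+2\delta$, then $|z|b\le(1-\delta)L$. Since $\mathcal E$ is convex and symmetric, Lemma~\ref{lem:tv} allows us to take $\Delta=3sp^{-\delta^2/2}$. With $M=\lceil p^{\delta^2/3}\rceil$, each term of the sum in \eqref{union} is at most $Csp^{-\delta^2/6}$. The bound on $|\mathcal X|$ and the identity $\delta^2/6=\varepsilon^2/96$ finish the proof.
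\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(i) The first claim is Lemma~\ref{lem:tv} with $\delta=\varepsilon$. For the second, let $B$ attain $\bar\rho(f)$, and put $k=|B|$ and $y=P_Bf/\|P_Bf\|$. Reject if $Z$ exceeds $\sqrt k(L+1)$ at one of the at most $p^k$ relabelings of $y$. The size is at most $e^{-kL}$. At the correct labels, $Z$ has mean at least $(1+\varepsilon)\sqrt kL$ and variance one.

(ii) Since $f/\bar\rho(f)\in\mathcal E$, Lemma~\ref{lem:dual} gives $\rho(f)\le\bar\rho(f)$.

If $f=\sum_j\beta_jv(0)(W_j)$, then $\bar\rho(f)=\max_j|\beta_j|$. Let $\gamma\to0$ along the best coordinate, on which $H=1$, to get equality.

If $f\propto\psi_\gamma$, let $B$ be a subset of the support of $\gamma$ that attains $\bar\rho(f)$. Then $P_Bf\propto\psi_{\gamma_B}$, so $|\ip{f}{\psi_{\gamma_B}}|=\|P_Bf\|$. Also $H(\gamma_B)\le\sqrt{|B|}$. Hence $\rho(f)\ge\bar\rho(f)$.
\end{proof}

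\begin{proof}[Proof of Theorem~\ref{thm:unc}]
(i) Repeat Steps 2 and 3 above with $e_\gamma$ in place of $\psi_\gamma$, using \eqref{dom}.

(ii) By \eqref{noise}, on $\Omega$ we have $|G(e_\gamma)|-\pi^\circ(\gamma)\le\mu_\gamma|G(1)|\le|G(1)|$, with equality throughout at $\gamma=0$. Under the alternative, evaluate the criterion at a fixed $\gamma$ with $\tau|\ip{f_0}{e_\gamma}|>h(\gamma)$.

(iii) In the sorted order, $m_0q_i\le\Delta_i\le q_i$. The function $\chi$ is monotone and homogeneous of degree $1/2$. For nonincreasing $q$, the argument in the proof of Lemma~\ref{lem:dual} gives $\chi(q)=\sum_i\sqrt{q_i}$. So
\[
\sqrt{m_0}\sum_i\sqrt{q_i}\le h(\gamma)\le\sum_i\sqrt{q_i}.
\]
The claims follow from $q(x)\sim\sigma^2x^2$ and $1-m_0\sim\sigma^2\|\gamma\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Part (i) follows by evaluating the criterion at $\gamma^*$, where $\pi^*(\gamma^*)\le C\sqrt{s\log p}$.

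For (ii), the cumulant generating function of $W_1$ has second derivative between two positive constants on $[-2a,2a]$. Therefore
\begin{equation}\label{corr}
e^{-C\|\gamma-\tilde\gamma\|_2^2}\le\ip{e_\gamma}{e_{\tilde\gamma}}\le e^{-c\|\gamma-\tilde\gamma\|_2^2}.
\end{equation}
Let $S$ be the support of $\gamma^*$. Put $\kappa=C_1\log p$ and $\mathcal N=\{\gamma\in[-a,a]^p:\|\gamma-\gamma^*\|_2^2\le\kappa\}$. We take $C_0\ge2$, so $e^{-cs}$ is smaller than any power of $p$. Let $T_0$ be the null version of either statistic.

\emph{Step 1: the drift is negligible off $\mathcal N$.}
Off $\mathcal N$, \eqref{corr} gives $|\ip{\psi_{\gamma^*}}{e_\gamma}|\le C(e^{-c\kappa}+e^{-cs})$. The same bound holds for $\psi_\gamma$ if $\|\gamma\|_2\ge1$. If $\|\gamma\|_2<1$, expand $\psi_\gamma$ by \eqref{expand}. Each $\ip{u_i}{e_{\gamma^*}}$ factors over the instruments and is at most $Ce^{-cs}$ in absolute value, by \eqref{corr}. So $|\ip{\psi_{\gamma^*}}{\psi_\gamma}|\le C\sqrt p\,e^{-cs}$. For $C_1$ large, the drift is thus at most $p^{-2}$ everywhere off $\mathcal N$.

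\emph{Step 2: $\mathcal N$ does not contain the maximum.}
Let $V$ and $V_{\mathcal N}$ be the suprema of $G(e_\gamma)-\lambda\|\gamma\|_1$ over $[-a,a]^p$ and over $\mathcal N$. We show that
\begin{equation}\label{gap}
\E V-\E V_{\mathcal N}-r\to\infty.
\end{equation}
Put $R=3\kappa^{C_2}$, where $C_2$ is chosen below.

Suppose that $\lambda<1/R$. Dudley's bound gives $\E V_{\mathcal N}\le C\sqrt{p\log\kappa}$. By a volume comparison, the cube $[-R/\sqrt p,R/\sqrt p]^p$ contains at least $(R/3)^p$ points at mutual Euclidean distance at least one. The penalty is at most $\sqrt p$ on this cube. By \eqref{corr} and Sudakov's minoration, $\E V\ge c\sqrt{C_2p\log\kappa}-\sqrt p$. For $C_2$ large, the difference of the means exceeds $\sqrt p$, while $r=o(\sqrt p)$.

Suppose that $\lambda\ge1/R$. On $\mathcal N$, $\|\gamma_S\|_1\ge as-\sqrt{s\kappa}\ge as/2$. Since $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$, the increments of $G(e_\gamma)$ are dominated by those of $G_1(e_{\gamma_S})+G_2(e_{\gamma'})$. Here $G_1$ and $G_2$ are independent copies of $G$, and $\gamma'$ is the part of $\gamma$ off $S$. The Sudakov--Fernique inequality and Dudley's bound give
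\[
\E V_{\mathcal N}\le C\sqrt{s\log(es)}-\frac{as}{2R}+\E V.
\]
If $C_0>2C_2+1$, both $\sqrt{s\log(es)}$ and $r$ are $o(s/R)$. This proves \eqref{gap}.

Both $V$ and $V_{\mathcal N}$ are within $O_p(1)$ of their means, as is the analog of $V_{\mathcal N}$ for $-G$. Also $T_0\ge V-|G(1)|$. On $\mathcal N$ we have $\mu_\gamma\le e^{-cs}$, so $G(\psi_\gamma)-G(e_\gamma)=o_p(1)$ uniformly there. The drift never exceeds $r$. By \eqref{gap}, with probability tending to one, the criterion under the alternative is below $T_0$ on all of $\mathcal N$. By Step 1, the statistic under the alternative is then at most $T_0+p^{-2}$.

\emph{Step 3: anticoncentration.}
Partition the set of weights into $e^{O(p\log p)}$ cells of diameter $p^{-3}$. Represent each cell by one weight and by the infimum of the penalty over the cell. By Dudley's bound, this changes $T_0$ by $o_p(p^{-2})$. Nazarov's inequality then shows that $T_0$ falls within $p^{-2}$ of the critical value with probability tending to zero.
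\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Put $\ell=\log(pn)$ and $N=|\Gamma_n|$, so that $\log N=O(\ell)$. Let $\epsilon=U-\E U$. Define $\psi_\gamma$ under the actual law of $W$, and define $H$ from the actual marginal laws. Assumption~\ref{a2} makes the $\psi_\gamma$, $\gamma\in\Gamma_n$, uniformly bounded. Put $\sigma_\gamma^2=\E[\epsilon^2\psi_\gamma^2]$. Let $Y$ be centered Gaussian with covariance $\Sigma_{\gamma\tilde\gamma}=\E[\epsilon^2\psi_\gamma\psi_{\tilde\gamma}]/(\sigma_\gamma\sigma_{\tilde\gamma})$. Let $F_n$ be the distribution function of $\max_\gamma[|Y_\gamma|-LH(\gamma)]$, which is continuous.

By Bernstein's inequality and a union bound, the sample means of $\epsilon$, $\psi_\gamma$, $\psi_\gamma^2$, $\epsilon\psi_\gamma$, $\epsilon^2\psi_\gamma\psi_{\tilde\gamma}$ and $e^{2\gamma_jW_j}$ are uniformly within $O_p(\sqrt{\ell/n})$ of their expectations. This has three consequences, each uniform over $\Gamma_n$:
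\begin{enumerate}
\item[(a)] The conditional covariance matrix of the bootstrap ratios is $\Sigma+O_p(\sqrt{\ell/n})$ entrywise.
\item[(b)] The estimates of $q$ and $1-q$ have relative error $O_p(\sqrt{\ell/n})$. By \eqref{minorder} and the monotonicity and homogeneity of $\chi$, so does $\widehat H$. Hence $L(\widehat H-H)=O_p(\ell/\sqrt n)$.
\item[(c)] Under the null, the ratio in $T_n$ equals $|n^{-1/2}\sum_i\epsilon_i\psi_\gamma(W_i)|/\sigma_\gamma+O_p(\ell/\sqrt n)$.
\end{enumerate}

We use two published bounds on probabilities of rectangles in $\R^N$. For i.i.d.\ centered vectors with unit variances and bounded sub-exponential norms, the error of the Gaussian approximation is $O\{(\log^7(Nn)/n)^{1/6}\}$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1). For two centered Gaussian vectors with unit variances whose covariances differ entrywise by at most $t$, the difference is $O(\sqrt t\log N)$ (Chernozhukov et al., 2022, Proposition 2.1).

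By these bounds, (a)--(c) and Nazarov's inequality, the conditional distribution function of $T_n^*$ is uniformly within $o_p(1)$ of $F_n$. Under the null, the distribution function of $T_n$ is uniformly within $o(1)$ of $F_n$. This proves (i).

In (ii), $\Sigma$ is within $O(\log p/n)$ of the covariance of $G(\psi_\gamma)$. By \eqref{noise} and the comparison bound, the bootstrap critical value is at most $A\sqrt{\bar s\log(e\bar s)}$ with probability tending to one. Fix $\gamma$ supported on $S$ with $\tau|\ip{f_0(W_S)}{\psi_\gamma}|>H(\gamma)$. Take $\gamma_n\in\Gamma_n$ with the same support and $\gamma_n\to\gamma$. By Lemma~\ref{lem:dual}, $H(\gamma_n)\to H(\gamma)$. The criterion at $\gamma_n$ equals
\[
L\big\{\tau|\ip{f_0(W_S)}{\psi_\gamma}|-H(\gamma)+o_p(1)\big\},
\]
which diverges.
\end{proof}

\end{document}
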